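# Quantile regression with nonignorable missing covariates when the form of the missingness mechanism is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for quantile regression with missing covariates usually assume that missingness ignores either the missing covariates or the outcome. We show that neither assumption is needed when the regression is linear at all quantile levels. With $d$ continuous covariates, generic smooth coefficient functions are identified from the complete cases under every missingness probability composed, with arithmetic, from finitely many smooth functions of at most $d$ variables. The functions and the way they are composed are unknown, no instrument is required, and $d$ cannot be replaced by $d+1$. If the missing covariate is scalar and bounded and the outcome has all moments, the whole full-data distribution is identified. We also construct a root-$n$ consistent, asymptotically normal estimator for nonparametric missingness models that allow dependence on the outcome and the missing covariates at once.

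## 1. Introduction

Quantile regression (Koenker and Bassett, 1978) lets the effect of a covariate vary across the outcome distribution. This paper shows that such variation also reveals selection bias.

Write $Y$ for the outcome, $Z$ for the covariates recorded on every subject, and $X$ for those recorded only when $\delta=1$. With $W=(1,X^\top,Z^\top)^\top\in\mathbb R^p$, the model is
$$Q_\tau(Y\mid W)=W^\top\beta^*(\tau),\qquad 0<\tau<1. \tag{1}$$
The missingness mechanism is $\pi(Y,W)=P(\delta=1\mid Y,W)$.

Under missingness at random (MAR), $\pi$ depends only on $(Y,Z)$. Wei et al. (2012) treated this case by imputation, and Sherwood et al. (2013) and Liu and Yuan (2016) by weighting. Yuan and Dong (2017), building on Little and Zhang (2011) and Bartlett et al. (2014), assumed instead that
$$Y\perp\delta\mid X,Z. \tag{2}$$
Their simulations show that MAR estimators are biased under (2). Complete-case estimators are in turn generally biased under MAR. The analyst must therefore choose, and in their blood pressure example the choice rests on prior plausibility. If alcohol consumption goes unreported partly because of its own value and partly because of blood pressure, both choices are wrong. They also regard $P(\delta=1\mid X,Z)$ as not estimable.

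Existing results that let $\pi$ depend on both the outcome and the missing values require one to know which restriction holds.

- D'Haultfœuille (2010), Wang et al. (2014), Breunig and Haan (2021) and Zhao and Ma (2022) use an instrument or shadow variable.
- Liang and Qin (2000) combine a product form for $\pi$ with a parametric outcome model. Miao et al. (2016) use normal or normal mixture outcomes.
- Arellano and Bonhomme (2017) correct quantile regression with an excluded variable and a copula.
- Kim and Lee (2025) avoid exclusion in a mean regression whose selection bias depends on the propensity score alone.

Most of these restrictions, like MAR and (2), build $\pi$ from functions with fewer arguments than $\pi$ itself. Our main theorem says that, for generic $\beta^*$, every smooth restriction of this kind gives identification, and that one need not know which restriction holds. The price is that (1) must hold smoothly at all levels, whereas Yuan and Dong need only one level. Linearity at all levels was used by Hausman et al. (2021) to identify a different model, with measurement error in $Y$.

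The proof uses differential algebra (Kolchin, 1973). Studying compositions of functions through differential relations goes back to Hilbert's thirteenth problem and Ostrowski (1920). Closer to our setting, Stepanova (2019) constructed differentially algebraic functions that are not compositions of univariate functions and addition. Beloshapka (2021) classified the simplest compositions that solve the Hopf equation, which is the equation satisfied by the slopes of the quantile lines.

Section 2 gives the identification results and Section 3 the estimators. Section 4 concludes. All proofs are in the Appendix.

## 2. Identification

Throughout, smooth means $C^\infty$. Split the covariates $(X,Z)$ into $T\in\mathbb R^d$, $d\ge1$, which varies continuously, and a remainder $V$, which may be discrete or absent. We first describe the admissible mechanisms as functions of $(t,y)\in\mathbb R^{d+1}$.

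A *chain* on an open set is a finite sequence of smooth functions $g_1,\dots,g_L$ in which each $g_l$ solves a linear equation of finite order,
$$\sum_\alpha c_{l\alpha}\,\partial^\alpha g_l=c_l. \tag{3}$$
Here $c_{l\alpha}$ and $c_l$ are polynomials in $(t,y)$, in $g_1,\dots,g_{l-1}$ and in their derivatives. For each $l$, the $c_{l\alpha}$ have no common zero. A function is *structured* on an open set $\Omega$ if every nonempty open subset of $\Omega$ contains a ball on which the function belongs to a chain.

Chains can be concatenated, and (3) may have order zero. Hence sums, products and well-defined quotients of structured functions are structured.

If $\eta_1,\dots,\eta_d$ are structured and $G$ is any smooth function, then $G(\eta_1,\dots,\eta_d)$ is also structured. Indeed, on a small ball where the Jacobian of $\eta$ has constant rank, Cramer's rule gives a nonvanishing null vector $c$ whose entries are polynomials in the derivatives of $\eta$. Then $c^\top\nabla\{G(\eta)\}=0$, which is an equation of type (3).

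Thus **every finite composition of arithmetic operations and smooth functions of at most $d$ variables is structured.** For continuous scalar $X$ and $Z$, examples are
$$G\{g_1(X,Z),\,g_2(Y,Z)\}\qquad\text{and}\qquad G\{g_1(X,Z)+g_2(Y,Z)+g_3(X,Y)\},$$
with all functions unknown. The class also contains finite mixtures of such mechanisms, mechanisms with an unknown instrument, and all feed-forward networks with smooth activations.

We use the following conditions.

**C1.** Model (1) holds with $\beta^*$ smooth. Almost surely, $W^\top\beta^{*\prime}(\tau)>0$ for all $\tau$. The law of $W$ is not concentrated on a proper linear subspace.

**C2.** For almost every $v$, the support of $T$ given $V=v$ has nonempty interior $B_v$.

**C3.** $\pi(Y,W)=\rho(W)\pi_0(T,Y,V)$ with $\rho$ and $\pi_0$ positive and measurable. For almost every $v$, $\pi_0(\cdot,\cdot,v)$ is structured on $\Omega_v=\{(t,w^\top\beta^*(\tau)):t\in B_v,\ 0<\tau<1\}$.

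**C4.** No nonzero real polynomial in the components of $\beta^*$ and their derivatives vanishes on an interval of levels.

**Theorem 2.1.** *Let the true law satisfy C1–C4. Let a second law, with coefficients $\tilde\beta$, mechanism $\tilde\pi$ and possibly another covariate distribution, satisfy C1–C3. If the two laws give the same distribution of $(Y,W)$ given $\delta=1$, then $\tilde\beta=\beta^*$, and $\tilde\pi/\pi$ is almost surely a function of $W$ alone.*

The two mechanisms need not have the same form, and there is no bound on their complexity. By the last assertion, the observed-data distribution determines whether (2) holds. Since only complete cases are used, the theorem also covers missing outcomes and samples from which incomplete units are absent.

Condition C4 is imposed only on the truth, and it is generic.

**Proposition 2.2.** *Let $\beta$ be a random smooth function such that every finite collection of distinct variables $\beta_k^{(j)}(\tau)$ has a joint density. Then $\beta$ satisfies C4 almost surely. This applies to $\beta^0(\tau)+\sum_{j\ge0}\epsilon_j\tau^j/j!$, for any smooth $\beta^0$ and any i.i.d. bounded vectors $\epsilon_j$ with a density, however small.*

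The next result marks the limits of Theorem 2.1. Let $F$ and $f$ be the conditional distribution function and density of $Y$ given $W$.

**Proposition 2.3.** *Assume C1, and let $\varphi$ be an increasing smooth diffeomorphism of $[0,1]$. For small $\epsilon>0$, the pair*
$$\tilde\beta=\beta^*\circ\varphi^{-1},\qquad \tilde\pi=\epsilon\,\pi/\varphi'(F)$$
*gives the same complete-case distribution as $(\beta^*,\pi)$.*

This has three consequences for identification from complete cases.

1. It fails at every law if smooth functions of $d+1$ variables are admitted, since $F$ is such a function.
2. It fails at every law if merely continuous components are admitted. By Kolmogorov (1957), $F$ is locally a composition of continuous univariate functions and addition.
3. Some condition such as C4 is needed, since $F$ is itself structured in a location–scale model.

The incomplete cases can supply the part of the law that Theorem 2.1 leaves undetermined.

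**Theorem 2.4.** *In Theorem 2.1, suppose that under the true law $X$ is scalar and bounded and $Y$ has moments of all orders. If the two laws give the same distribution of $(\delta,\delta X,Y,Z)$, then they give the same distribution of $(\delta,X,Y,Z)$.*

In particular, $P(\delta=1\mid X,Z)$ and the distribution of the unreported values are identified, and so is the validity of MAR. Results of this type usually assume a completeness condition, as in Yang et al. (2019). Here the required completeness follows from (1).

## 3. The weighted estimation

We now take $W=(1,T^\top)^\top$ and write $\beta^*=(a,b^\top)^\top$. The data are $n$ independent observations.

**C5.** $T$ has a density $f_T$ whose support is a compact box $\mathcal B$. Moreover $\pi=\rho(T)e^{-\lambda^*(T,Y)}$, where $\rho>0$ is unknown and $\lambda^*\in\Lambda$. The given set $\Lambda$ consists of bounded, smooth, structured functions and is compact in the supremum norm.

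For example, $\Lambda$ may collect many different compositions whose components range over compact sets of smooth functions. Define
$$\mu_n(\xi,\tau,\beta,\lambda)=\frac1n\sum_{i=1}^n\delta_ie^{\lambda(T_i,Y_i)}\{I(Y_i\le W_i^\top\beta)-\tau\}\,I(T_i\le\xi).$$
This is a weighted cumulative residual process of the type used by He and Zhu (2003). It has mean zero at $(\beta^*(\tau),\lambda^*)$, whatever $\rho$ is.

Let $(\hat\beta(\cdot),\hat\lambda)$ minimize $\sup_{\xi,\tau}|\mu_n(\xi,\tau,\beta(\tau),\lambda)|$ to within $1/n$, over Borel functions $\beta(\cdot)$ and $\lambda\in\Lambda$. In words, we choose the weights that make the complete-case quantiles linear. Convergence is understood in outer probability where necessary.

**Theorem 3.1.** *Under C1, C4 and C5, $\hat\beta\to\beta^*$ in probability, uniformly on compact subsets of $(0,1)$.*

For a limit distribution, fix any nonzero linear differential operator $\mathcal P$ in $(t,y)$ with constant coefficients. Let $m$ be its order and $\sigma$ its principal symbol. We consider the restriction
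$$\mathcal P\,\partial_y\log\pi=0.$$
Assumption (2) is the case $\mathcal P=1$. The choice $\mathcal P=\partial_{t_1}\cdots\partial_{t_d}$ excludes only the interaction of highest order. For scalar $X$ and $Z$ it gives
$$\pi=\pi_1(X,Z)\,\pi_2(Y,Z)\,\pi_3(X,Y), \tag{4}$$
with three unknown factors. They correspond to assumption (2), to MAR, and to the use of $Z$ as an instrument.

**C6.** For given constants $y_0<y_1$ and $A_0,A_1,\dots$, the set $\Lambda$ consists of all smooth $\lambda$ such that:

- $\mathcal P\partial_y\lambda=0$;
- $\lambda=0$ for $y\le y_0$, and $\partial_y\lambda=0$ for $y\ge y_1$;
- all derivatives of order $j$ are bounded by $A_j$, for every $j\ge0$.

**C7.** The function $\kappa=\rho f_T$ is smooth and positive on $\mathcal B$. For every $t\in\mathcal B$, $w^\top\beta^*(\cdot)$ has positive derivative and range $\mathbb R$. For every $\tau$, we have $\sigma(-b(\tau),1)\ne0$ and $b'(\tau)\ne0$, and $\beta^{*\prime}(\tau),\beta^{*\prime\prime}(\tau)$ are linearly independent.

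The set in C6 is compact by the Arzelà–Ascoli theorem. It lets missingness vary with $Y$ on an arbitrarily large fixed interval. In this setting C4 can be replaced by an explicit condition.

**C4′.** $d\ge2$. For a dense set of levels, $b',b''$ are linearly independent, and so are $\beta^{*\prime},\beta^{*\prime\prime},\beta^{*\prime\prime\prime}$.

For instance, $\beta^*(\tau)=(\Phi^{-1}(\tau),1+\tau,1+\tau^2)^\top$ meets the requirements of C4′ and C7 for model (4) on $\mathcal B=[0,1]^2$.

Fix a level $\tau_0$, and a compact interval $J\subset(0,1)$ that contains $F(y\mid w)$ for all $y\in[y_0,y_1]$ and $t\in\mathcal B$. Lemma 5.5 constructs two $\mathbb R^p$-valued functions $\phi_0(t)$ and $\phi_1(t,\tau)$ explicitly from $\beta^*$. Put $\psi_i(\tau)=I\{Y_i\le W_i^\top\beta^*(\tau)\}-\tau$ and
$$\Xi_i=\frac{\delta_ie^{\lambda^*(T_i,Y_i)}}{\kappa(T_i)}\Big\{\phi_0(T_i)\psi_i(\tau_0)+\int_0^1\phi_1(T_i,\tau)\psi_i(\tau)\,d\tau\Big\}.$$
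Obtain $\hat\Xi_i$ by three substitutions.

- Use $\hat\lambda$ for $\lambda^*$, and use $\hat\beta$ in $\psi_i$.
- Compute $\phi_0,\phi_1$ from a kernel smoothing of $\hat\beta$.
- Replace $\kappa(t)$ by $n^{-1}\sum_i\delta_ie^{\hat\lambda(T_i,Y_i)}K_n(t-T_i)$, where $K_n$ is a kernel.

Both kernels are smooth, compactly supported densities with bandwidth $1/\log n$. Set $\hat\Xi_i=0$ if these formulas are undefined. The corrected estimator is
$$\check\beta(\tau_0)=\hat\beta(\tau_0)-\frac1n\sum_{i=1}^n\hat\Xi_i.$$

**Theorem 3.2.** *Assume C1, C5–C7, and either C4 or C4′. Then $\hat\beta-\beta^*=O_p(n^{-1/2})$ uniformly on compact subsets of $(0,1)$, and*
$$n^{1/2}\{\check\beta(\tau_0)-\beta^*(\tau_0)\}\xrightarrow{d}N(0,\Sigma),\qquad \Sigma=E(\Xi_1\Xi_1^\top).$$
*The matrix $n^{-1}\sum_i\hat\Xi_i\hat\Xi_i^\top$ is consistent for $\Sigma$.*

Under these conditions, one procedure gives valid confidence intervals under MAR, under (2), and under any combination of the form (4).

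## 4. Conclusions

For generic linear quantile processes, the complete cases identify the regression under any smooth mechanism composed of functions of fewer variables. The choice between MAR and (2) thereby becomes an empirical question. Under the conditions of Section 3, any one constant-coefficient linear differential restriction on $\partial_y\log\pi$ supports root-$n$ inference.

The results have limits. Condition C4 excludes polynomial and location–scale coefficient functions, and precision may be poor near a location–scale model. Structured mechanisms approximate all continuous ones, so we claim no rate that is uniform over the whole class. We have not studied efficiency, computation or finite-sample behavior.

## 5. Appendix

We begin with the lemmas used for Theorem 2.1.

**Lemma 5.1.** *Let $\mathcal R$ be a countably generated $\mathbb R$-algebra of continuous functions on a ball. At some point of the ball, the germs of the elements of $\mathcal R$ form an integral domain.*

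***The proof of Lemma 5.1.*** Let $e_1,e_2,\dots$ be generators. For a ball $B$, let $I_n(B)$ be the ideal of polynomials $P$ with $P(e_1,\dots,e_n)=0$ on $B$. Shrinking $B$ can only enlarge this ideal. By Hilbert's basis theorem, we can choose balls with $\bar B_{n+1}\subset B_n$ such that $I_n(B)=I_n(B_n)$ for every ball $B\subset B_n$.

Take $z\in\bigcap_nB_n$. Suppose that $P_1(e)P_2(e)=0$ near $z$, where $P_1,P_2$ have $n$ variables and $P_1(e)$ is not the zero germ. There is a ball inside $B_n$ on which the product vanishes and $P_1(e)\ne0$. On that ball $P_2(e)=0$. Hence $P_2\in I_n(B_n)$, and $P_2(e)$ is the zero germ. ∎

The next lemma is a form of standard facts about constants in differential fields (Kolchin, 1973).

**Lemma 5.2.** *Let $\mathcal F\supset\mathbb R$ be a field with commuting $\mathbb R$-derivations $D_1,\dots,D_d$. Let $L$ be a subfield generated over $\mathbb R$ by finitely many elements and all their iterated derivatives. There is $c<\infty$ with the following property. If $e_1,\dots,e_N\in\mathcal F$ are annihilated by every $D_k$ and are algebraically independent over $\mathbb R$, then*
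$$\operatorname{trdeg}\{L(e_1,\dots,e_N)/L\}\ge N-c.$$

***The proof of Lemma 5.2.*** Call an element a constant if every $D_k$ annihilates it, and let $C$ be the field of constants of $L$. The Kähler differentials $\Omega_{L/\mathbb R}$ form a left module over the ring of operators $L[D_1,\dots,D_d]$, through
$$D_k(h\,dg)=(D_kh)\,dg+h\,d(D_kg).$$
The module is finitely generated. The ring is left Noetherian, because its associated graded ring is a polynomial ring over $L$. Hence the submodule generated by $\{de:e\in C\}$ is generated by finitely many of these elements.

Since $D_k(de)=0$, this submodule has finite dimension $c$ over $L$. In characteristic zero, algebraically independent elements have linearly independent differentials. Thus $\operatorname{trdeg}(C/\mathbb R)\le c$.

Constants of $\mathcal F$ that are linearly dependent over $L$ are linearly dependent over $C$. To see this, take a shortest relation, scale one coefficient to 1, and apply each $D_k$. Applying this fact to monomials in the $e_j$ gives
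$$\operatorname{trdeg}\{L(e)/L\}=\operatorname{trdeg}\{C(e)/C\}\ge N-c.\qquad∎$$

**Lemma 5.3.** *Let $\gamma=(a,b)$ and $\tilde\gamma=(\tilde a,\tilde b)$ be smooth curves in $\mathbb R^{1+d}$, with $\gamma$ satisfying C4. On an open set $\Omega$, let smooth functions $F,\tilde F$ satisfy*
$$y=a(F)+t^\top b(F)=\tilde a(\tilde F)+t^\top\tilde b(\tilde F),$$
*with $f=\partial_yF>0$ and $\tilde f=\partial_y\tilde F>0$. If $H=\tilde f/f$ is structured on $\Omega$, then $\partial_yH=0$.*

***The proof of Lemma 5.3.*** Abbreviate $\gamma^{(j)}(F)$ to $\gamma^{(j)}$ and $\tilde\gamma^{(j)}(\tilde F)$ to $\tilde\gamma^{(j)}$. Implicit differentiation gives
$$f=1/(a'+t^\top b'),\qquad \partial_{t_k}F=-b_kf,$$
and likewise for $\tilde F$.

Suppose the conclusion fails. Choose a ball on which $\partial_yH\ne0$ and $H$ belongs to a chain. Shrink it so that either $b=\tilde b$ throughout, or one fixed component of $b-\tilde b$ has no zero.

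Consider the algebra generated by $t,y,f,\tilde f$, all $\gamma^{(j)}$ and $\tilde\gamma^{(j)}$, and all derivatives of the members of the chain. It is closed under differentiation. By Lemma 5.1, its germs at some point have a fraction field $\mathcal F$. The map $F$ is open, so C4 makes the components of all the $\gamma^{(j)}$ algebraically independent over $\mathbb R$ in $\mathcal F$.

Put $D_k=\partial_{t_k}+b_k\partial_y$ and $E=f^{-1}\partial_y$. These are the partial derivatives in the coordinates $(t,F)$. They therefore commute, and
$$D_k\gamma^{(j)}=0,\qquad E\gamma^{(j)}=\gamma^{(j+1)}.$$

Consider subfields $\mathcal K\supset\mathbb R(t,y)$ that are closed under $\partial_y$ and all $\partial_{t_k}$. For such a field, $\mathcal K(b)$ is closed under the $D_k$. Call $\mathcal K$ *transversal* if $\mathcal K(b)$ is generated over $\mathbb R$ by finitely many elements and their iterated derivatives under the $D_k$ alone.

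*Step 1. If $\mathcal K$ is transversal, then $f\notin\mathcal K$, and $b_1,\dots,b_d$ are algebraically independent over $\mathcal K$.*

Let $L_0=\mathcal K(b)$ and $L_j=L_0(\gamma',\dots,\gamma^{(j)})$. Since $E\mathcal K\subset f^{-1}\mathcal K\subset L_1$, we have $EL_j\subset L_{j+1}$. Lemma 5.2 gives
$$\operatorname{trdeg}(L_j/L_0)\ge(d+1)j-c\qquad\text{for all }j. \tag{5}$$

Suppose that $P(\gamma')=0$ for a nonzero polynomial $P$ over $L_0$, chosen of least degree. Then $v=\nabla P(\gamma')$ is a nonzero vector with entries in $L_1$. Applying $E$ gives $v^\top\gamma''\in L_1$. Applying it repeatedly gives $v^\top\gamma^{(j+1)}\in L_j$ for all $j\ge1$. Hence $\operatorname{trdeg}(L_j/L_0)\le dj$, which contradicts (5) for $j>c$.

The components of $\gamma'$ are therefore algebraically independent over $L_0$. In particular $a'+t^\top b'\notin L_0$, so $f\notin\mathcal K$.

Next suppose that $P(b)=0$ for a nonzero polynomial over $\mathcal K$ of least degree. Applying $E$ gives
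$$\nabla P(b)^\top b'+e\,(a'+t^\top b')=0$$
for some $e\in L_0$. Independence of $\gamma'$ forces first $e=0$ and then $\nabla P(b)=0$. This contradicts the choice of $P$.

*Step 2. Let $\mathcal K$ be transversal, and let $g\in\mathcal F$ solve a nontrivial linear equation (3) over $\mathcal K$. Then the field generated by $\mathcal K$ and all derivatives of $g$ is transversal.*

Let $r$ be the highest order with a nonzero coefficient, and let $\sigma_g$ be the principal symbol. It is a nonzero homogeneous polynomial over $\mathcal K$. By Step 1, $\sigma_g(-b,1)\ne0$.

Let $M$ be the smallest field that is closed under the $D_k$ and contains $\mathcal K(b)$ and the derivatives of $g$ of order at most $r$. It suffices to show that $M$ contains all derivatives of $g$.

Suppose it contains those of order less than $n$, where $n>r$. Repeated use of $\partial_{t_k}=D_k-b_k\partial_y$ gives
$$\partial^\alpha g-(-b,1)^\alpha\,\partial_y^ng\in M\qquad\text{for }|\alpha|=n.$$
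Applying $\partial_y^{n-r}$ to (3) now yields $\sigma_g(-b,1)\,\partial_y^ng\in M$. Thus $\partial_y^ng\in M$, and so every derivative of order $n$ lies in $M$.

*Step 3. Conclusion.*

The field $\mathbb R(t,y)$ is transversal. Applying Step 2 along the chain gives a transversal field $\mathcal K$ that contains $H$. Note that $D_k\tilde F=\tilde f\,(b_k-\tilde b_k)$.

Suppose first that $b=\tilde b$. Since $H=E\tilde F$, we get $D_kH=ED_k\tilde F=0$. Hence $b_k=-\partial_{t_k}H/\partial_yH\in\mathcal K$, which contradicts Step 1.

Otherwise $b_k\ne\tilde b_k$ for some $k$. The field $\mathcal K'=\mathcal K(\tilde\gamma,\tilde\gamma',\tilde\gamma'',\dots)$ contains $\tilde f$ and is closed under partial differentiation. The identity
$$\tilde\gamma^{(j+1)}=\frac{D_k\tilde\gamma^{(j)}}{\tilde f\,(b_k-\tilde b_k)}$$
shows that $\mathcal K'$ is transversal, with $\tilde\gamma$ and $\tilde\gamma'$ as additional generators. But $f=\tilde f/H\in\mathcal K'$, which again contradicts Step 1. ∎

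***The proof of Theorem 2.1.*** Both mechanisms are positive, so the two covariate laws have the same null sets. For almost every $w$ there is $k(w)\in(0,\infty)$ with
$$\tilde f(y\mid w)\,\tilde\pi_0(t,y,v)=k(w)\,f(y\mid w)\,\pi_0(t,y,v)\quad\text{for almost every }y. \tag{6}$$
Fix $v$ outside a null set. Then (6) holds for a dense set of $t\in B_v$. For these $t$, the sections of $\Omega_v$ and $\tilde\Omega_v$ are the same open interval.

Write $w^\top\beta^*=a+t^\top b$. The curve $(a,b)$ is the image of $\beta^*$ under a surjective linear map, so it satisfies C4. For each $\tau$, the affine function $a'+t^\top b'$ is positive on a dense subset of the open set $B_v$, and hence on all of $B_v$. Thus $\Omega_v$ is open and $F$ is smooth on it. The same holds for the second law.

Let $H=\tilde f/f$ on $\Omega_v\cap\tilde\Omega_v$. On a ball where $\pi_0$ and $\tilde\pi_0$ belong to chains, (6) and continuity give $\partial_y(H\tilde\pi_0/\pi_0)=0$. This is an equation of type (3), so $H$ is structured. By Lemma 5.3, $\partial_yH=0$.

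For the dense set of $t$ above, $\tilde f(\cdot\mid w)$ and $f(\cdot\mid w)$ are therefore proportional, and hence equal. So $w^\top\{\tilde\beta(\tau)-\beta^*(\tau)\}=0$ for these $t$, and by linearity for all $t$. This holds for almost every $v$, and C1 gives $\tilde\beta=\beta^*$. The assertion about $\tilde\pi/\pi$ follows from (6). ∎

***The proof of Proposition 2.2.*** Suppose a polynomial relation with distinct monomials $M_1,\dots,M_l$ holds on an interval. Choose distinct rational levels $\tau_1,\dots,\tau_l$ in that interval. Then
$$\det\big[M_i\{\beta(\tau_j),\beta'(\tau_j),\dots\}\big]_{i,j\le l}=0.$$
This determinant is a nonzero polynomial in variables that have a joint density, so it vanishes with probability zero. There are only countably many choices of monomials and rational levels.

For the series, condition on all but sufficiently many of the first $\epsilon_j$. By Hermite interpolation, the variables in question are a surjective affine function of those first coefficients. They therefore have a density. ∎

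***The proof of Proposition 2.3.*** The second law has $\tilde F=\varphi(F)$ and $\tilde f=\varphi'(F)f$. Hence $\tilde f\tilde\pi=\epsilon f\pi$. ∎

***The proof of Theorem 2.4.*** By Theorem 2.1, under both laws and given $Z=z$,
$$Y=a_z(U)+X\beta_1(U).$$
Here $U$ is uniform and independent of $W$, $\beta_1$ is the coefficient of $X$, and $a_z$ collects the other terms. The vector $\beta^*(u)$ is a fixed linear function of $p$ conditional quantile functions, each having all moments. Hence $\int_0^1|\beta_1|^k\,du<\infty$ for all $k$.

By C4, $\beta_1\not\equiv0$. Let $(u_1,u_2)$ be a component of $\{\beta_1\ne0\}$. At an endpoint lying in $(0,1)$, the conditional quantile does not depend on $x$. The event $u_1<U<u_2$ is therefore the event that $Y$ lies in an interval depending only on $z$.

Let $\nu$ be the difference of the two laws of $X$ given $Z=z$, and let $\hat\nu$ be its Fourier transform. The measure $\nu$ has bounded support. The laws of $(Y,Z)$ agree, so for almost every $z$,
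$$\int_{u_1}^{u_2}e^{i\omega a_z(u)}\,\hat\nu\{\omega\beta_1(u)\}\,du=0\qquad\text{for all }\omega.$$
If $\nu\ne0$, it has a first nonzero moment, say of order $k$. Then $|\hat\nu(\omega)|\le C|\omega|^k$, and $\hat\nu(\omega)/\omega^k$ has a nonzero limit at zero. Divide the display by $\omega^k$ and let $\omega\to0$. Dominated convergence gives $\int_{u_1}^{u_2}\beta_1^k\,du=0$. This is impossible, because $\beta_1$ has constant sign on $(u_1,u_2)$.

So the two laws of $(X,Y,Z)$ agree. They also agree on the event $\delta=1$, and hence on $\delta=0$. ∎

***The proof of Theorem 3.1.*** Let $\mu=E\mu_n$ and $\varepsilon_n=2\sup|\mu_n-\mu|+1/n$, with the supremum over all four arguments. The indicators form VC classes and $\Lambda$ is compact, so $\varepsilon_n\to0$ in probability. The definition of the estimator gives
$$\sup_{\xi,\tau}|\mu_n(\xi,\tau,\hat\beta(\tau),\hat\lambda)|\le\varepsilon_n,\qquad \sup_{\xi,\tau}|\mu(\xi,\tau,\hat\beta(\tau),\hat\lambda)|\le\varepsilon_n. \tag{7}$$
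It thus suffices to treat deterministic sequences with $\sup_{\xi,\tau}|\mu(\xi,\tau,\beta_l(\tau),\lambda_l)|\to0$.

Pass to a subsequence with $\lambda_l\to\lambda\in\Lambda$. Put $r=\lambda-\lambda^*$, $c(t)=\int e^rf\,dy$ and $\tilde f=e^rf/c$, and let $\tilde F$ be the corresponding distribution function. For any $\tau_l\to\tau\in(0,1)$,
$$\int_{t\le\xi}\rho f_T\,c\,\big[\tilde F\{w^\top\beta_l(\tau_l)\mid w\}-\tau\big]\,dt\to0\qquad\text{for all }\xi.$$
If $|\beta_l(\tau_l)|\to\infty$ along a subsequence, then along a further subsequence the bracket tends almost everywhere to $-\tau$ or $1-\tau$. This contradicts the display. So $\beta_l(\tau_l)$ is bounded, and every limit point $\tilde\beta(\tau)$ satisfies $\tilde F\{w^\top\tilde\beta(\tau)\mid w\}=\tau$. By continuity, this holds at every interior $t$.

The law $\tilde f$ therefore has linear quantiles at all levels. Its quantile functions are smooth with positive derivative, so evaluation at $p$ affinely independent points shows that $\tilde\beta$ is smooth.

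With $\tilde\pi=\epsilon\rho\,c\,e^{-\lambda}$ for small $\epsilon$, this law satisfies C1–C3 and has the true complete-case distribution. Theorem 2.1 gives $\tilde\beta=\beta^*$. Since the sequence $\tau_l\to\tau$ was arbitrary, the convergence is uniform on compact sets. ∎

**Notation for the remaining proofs.** Assume C7. Put $s(t,\tau)=w^\top\beta^{*\prime}(\tau)$ and $s_\tau=w^\top\beta^{*\prime\prime}(\tau)$. We use the coordinates $(t,\tau)$, with $y=w^\top\beta^*(\tau)$. Then $\partial_y=s^{-1}\partial_\tau$. The derivative in $t_k$ at fixed $y$ is $D_k-b_k\partial_y$, where $D_k$ is the derivative at fixed $\tau$.

Let $\Pi_\tau=\{t\in\mathbb R^d:s(t,\tau)=0\}$. By C7, this is a hyperplane on which $s_\tau$ does not vanish identically.

Suppose that $N$ is a polynomial in $t$ with coefficients smooth in $\tau$, and let $j\ge1$. Then $\partial_y(N/s^j)$ is a polynomial divided by $s^{j+2}$, and on $\Pi_\tau$ this polynomial equals $-js_\tau N$. The derivative in $t_k$ at fixed $y$ has the same form, with an extra factor $-b_k$ on $\Pi_\tau$. Iterating gives
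$$\mathcal P\Big(\frac N{s^j}\Big)=\frac{N_1}{s^{j+2m}},\qquad N_1=c_j\,\sigma(-b,1)\,s_\tau^m\,N\ \text{ on }\Pi_\tau. \tag{8}$$
Here $c_j\ne0$, and $N_1$ is a polynomial in $t$ of degree at most $\deg N+2m$.

**Lemma 5.4.** *Under C6 and C7, Theorem 3.1 remains true with C4′ in place of C4.*

***The proof of Lemma 5.4.*** Only the appeal to Theorem 2.1 has to be replaced. Both $f$ and $\tilde f$ have smooth linear quantiles, and $\mathcal P\partial_y\log f=\mathcal P\partial_y\log\tilde f$. Since $\partial_y\log f=-s_\tau/s^2$, (8) turns this equality into
$$N\,\tilde s^{\,2m+2}=\tilde N\,s^{2m+2}. \tag{9}$$
Here $N$ and $s$ are taken at level $F$, and $\tilde N$ and $\tilde s$ at level $\tilde F$. On $\Pi_\tau$, $N$ is a nonzero multiple of $s_\tau^{m+1}$.

Suppose that $b(F)\ne\tilde b(\tilde F)$ at some interior point. There $(F,\tilde F)$ is a submersion, so its image contains a rectangle of pairs $(\tau,\tilde\tau)$. Fix $\tilde\tau$ and put $e(\tau)=\beta^*(\tau)-\tilde\beta(\tilde\tau)$. The polynomial identity (9) holds on an open part of the hyperplane $\{t:w^\top e(\tau)=0\}$, and hence on all of it.

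By C4′, restrict $\tau$ to an interval where $e',e'',e'''$ are independent and $b',b''$ are independent. A relation $e=c_1e'+c_2e''$ cannot hold on a subinterval, since differentiation would give $c_2=0$, $c_1=0$ and $c_1'=1$. For the same reason, $b-\tilde b(\tilde\tau)$ cannot be a multiple of $b'$ on a subinterval. We may therefore assume that $e,e',e''$ are independent and that $b-\tilde b(\tilde\tau)$ and $b'$ are independent.

The set $\{t:w^\top e=w^\top e'=0\}$ is then a nonempty affine space, and $s_\tau=w^\top e''$ does not vanish identically on it. By (9), $\tilde s$ vanishes on this space. Hence $\tilde\beta'(\tilde\tau)=c_1e+c_2e'$ for smooth functions $c_1,c_2$. Differentiating in $\tau$ gives $c_2=0$ and then $c_1=0$. This contradicts $\tilde s>0$ on the interior of $\mathcal B$.

So $b(F)=\tilde b(\tilde F)$ everywhere, and $\tilde F$ is a function of $F$. Then $\log(\tilde f/f)=\alpha(\tau)$ with $\mathcal P(\alpha'/s)=0$. By (8), $\alpha'=0$, and thus $\tilde f=f$. ∎

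For a bounded function $r(t,\tau)$, define
$$R[r](t,\tau)=\int_0^\tau r(t,u)\,du-\tau\int_0^1r(t,u)\,du.$$
Fix a nonzero smooth function $\chi\ge0$ supported in the interior of $\mathcal B$. Fix also $\zeta\in C_c^\infty(0,1)$ with $\zeta=1$ on $J$.

**Lemma 5.5.** *Under C6 and C7, there are $C^d$ functions $\phi_0$ and $\phi_1$, supported in $\operatorname{supp}\chi$ and $\operatorname{supp}\chi\times\operatorname{supp}\zeta$ respectively, such that the functional*
$$\ell(S)=\int\phi_0(t)S(t,\tau_0)\,dt+\iint\phi_1(t,\tau)S(t,\tau)\,dt\,d\tau$$
*satisfies*
$$\ell(w^\top h/s)=h(\tau_0),\qquad \ell(R[\lambda-\lambda^*])=0$$
*for every locally bounded Borel function $h:(0,1)\to\mathbb R^p$ and every $\lambda\in\Lambda$. Their $C^d$ norms are bounded for $\tau_0$ in compact sets. They depend continuously, in $C^d$, on finitely many derivatives of $\beta^*$ on a compact interval.*

***The proof of Lemma 5.5.*** Let $\mathcal A=s^{-1}\partial_\tau^2$ and $r=\lambda-\lambda^*$. Then $\mathcal AR[r]=\partial_yr$, and so $\mathcal{PA}R[r]=0$.

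*Step 1. An operator that separates $r$ from $h$.*

For smooth $h$, write $h=h_\perp+\alpha\beta^{*\prime}$, with $h_\perp$ orthogonal to $\beta^{*\prime}$. Direct differentiation shows that $s^4\mathcal A(w^\top h/s)$ is a polynomial in $t$ of degree at most three, equal to $2s_\tau^2\,w^\top h$ on $\Pi_\tau$. By (8),
$$N=s^{2m+4}\,\mathcal{PA}(w^\top h/s)$$
is a polynomial of degree at most $2m+3$. On $\Pi_\tau$ it equals $2c_4\,\sigma(-b,1)\,s_\tau^{m+2}\,w^\top h$.

Give $\Pi_\tau$ its surface measure (a point mass if $d=1$) weighted by $e^{-|t|^2}$. The matrix $\Gamma=\int_{\Pi_\tau}s_\tau^{2m+4}ww^\top$ has null space spanned by $\beta^{*\prime}$. Its Moore–Penrose inverse $\Gamma^+$ is therefore smooth in $\tau$, and
$$h_\perp=\{2c_4\,\sigma(-b,1)\}^{-1}\,\Gamma^+\int_{\Pi_\tau}N\,s_\tau^{m+2}\,w.$$
Every linear functional on polynomials of degree at most $2m+3$ has the form $N\mapsto\int\chi\,k\,N\,dt$ for a unique polynomial $k$ in the same space. This gives a smooth kernel $K_1$, supported where $t\in\operatorname{supp}\chi$, with
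$$h_\perp(\tau)=\int K_1(t,\tau)\,\mathcal{PA}(w^\top h/s)\,dt.$$
In the same way, $s^{2m+1}\mathcal P(\alpha''/s)$ equals $c_1\sigma(-b,1)s_\tau^m\alpha''$ on $\Pi_\tau$. Integrating it against $s_\tau^m$ gives a kernel $K_2$ of the same kind, with $\alpha''=\int K_2\,\mathcal{PA}\alpha\,dt$.

For any smooth $S$, define
$$\mathcal GS=S-\frac{w^\top}{s}\int K_1\,\mathcal{PA}S\,dt,\qquad \mathcal LS=\mathcal{AG}S-\frac1s\int K_2\,\mathcal{PAG}S\,dt.$$
Then $\mathcal G(w^\top h/s)=\alpha$ and $\mathcal GR[r]=R[r]$. Consequently,
$$\mathcal L(w^\top h/s)=0,\qquad \mathcal LR[r]=\partial_yr. \tag{10}$$
Adjoints below are taken with respect to $dt\,d\tau$. The adjoint $\mathcal L^*$ loses at most $2m+4$ derivatives, and it preserves support in $\operatorname{supp}\chi\times\operatorname{supp}\zeta$.

*Step 2. Construction of $\phi_0$ and $\phi_1$.*

Put
$$\phi_0(t)=\chi(t)\,s(t,\tau_0)\Big(\int\chi\,ww^\top dt\Big)^{-1}w.$$
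The first term of $\ell(w^\top h/s)$ is then $h(\tau_0)$. The function $R[r]$ vanishes at $\tau=0,1$ and has second derivative $s\,\partial_yr$. Hence
$$\int\phi_0\,R[r](t,\tau_0)\,dt=-\iint\theta_0\,\partial_yr\,dt\,d\tau,\qquad \theta_0=\phi_0\,s\,\{\min(\tau,\tau_0)-\tau\tau_0\}. \tag{11}$$

The function $\theta_0$ has a kink at $\tau_0$, which we now remove. Let $k=2m+4+d$ and
$$\eta=\sum_{j=1}^k\eta_j(t)\,(\tau-\tau_0)_+^{j+m}.$$
The coefficient of $\partial_\tau^m$ in $\mathcal P^*$ is $(-1)^m\sigma(-b,1)/s^m$, which is nonzero. We can therefore choose $\eta_1,\dots,\eta_k$ successively and uniquely so that the terms $(\tau-\tau_0)_+^j$, $j\le k$, cancel in $\theta_0-\mathcal P^*\eta$. Each $\eta_j$ is smooth and supported in $\operatorname{supp}\chi$. Thus $\theta=\zeta\,(\theta_0-\mathcal P^*\eta)$ is $C^k$. Set $\phi_1=\mathcal L^*\theta$.

We have $\mathcal P\partial_yr=0$, and $\partial_yr=0$ for $\tau\notin J$. So (10) and integration by parts give
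$$\iint\phi_1R[r]=\iint\theta\,\partial_yr=\iint\theta_0\,\partial_yr.$$
With (11), this proves $\ell(R[r])=0$.

By (10) again, $\iint\phi_1w^\top h/s=0$ for all smooth $h$. Hence $\int\phi_1w^\top/s\,dt=0$ for every $\tau$, and $\ell(w^\top h/s)=h(\tau_0)$ for Borel $h$ as well.

Every coefficient in this construction is a smooth function of $t,\tau,\tau_0$ and of finitely many derivatives of $\beta^*$ at $\tau$ and $\tau_0$. This proves the last two assertions. ∎

***The proof of Theorem 3.2.*** Under C6, the summands of $\mu_n$ are products of members of uniformly bounded Donsker classes. They therefore form a Donsker class (van der Vaart and Wellner, 1996, Sections 2.6, 2.7 and 2.10). Thus $\varepsilon_n=O_p(n^{-1/2})$ in (7).

Let $J_1\subset(0,1)$ be any compact interval that contains $\operatorname{supp}\zeta$. Put $r=\hat\lambda-\lambda^*$, $h=\hat\beta-\beta^*$ and $\|h\|=\sup_{J_1}|h|$. By Theorem 3.1 or Lemma 5.4, $\|h\|=o_p(1)$. We work on the event $\varepsilon_n+\|h\|\le1$. We have
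$$\mu(\xi,\tau,\hat\beta(\tau),\hat\lambda)=\int_{t\le\xi}\kappa\,\Psi\,dt,\qquad \Psi=R[e^r]+\int_{w^\top\beta^*(\tau)}^{w^\top\hat\beta(\tau)}e^rf\,dy. \tag{12}$$

*The rate for $\hat\lambda$.* By (7) and (12), the function $G(\xi,\tau)=\int_{t\le\xi}\kappa\,R[e^r]\,dt$ is $O(\varepsilon_n+\|h\|)$ on $\mathcal B\times J_1$. Its derivatives of each order are bounded uniformly over $\Lambda$. The interpolation inequality on a box states that
$$\|G\|_{C^j}\le C\,\|G\|_\infty^{3/4}\,\|G\|_{C^{4j}}^{1/4}.$$
Apply it with $j=d+2$, and note that $\partial_{\xi_1}\cdots\partial_{\xi_d}\partial_\tau^2G=\kappa\,s\,e^r\partial_yr$. Integrating $\partial_yr$ from $y_0$ gives
$$\|r\|_\infty\le C(\varepsilon_n+\|h\|)^{3/4}. \tag{13}$$

*The rate for $\hat\beta$.* Since $R[1]=0$, a Taylor expansion in (12) gives
$$\Psi=R[r]+w^\top h/s+O(\|r\|_\infty^2+\|h\|^2)\qquad\text{on }\mathcal B\times J_1.$$
By Lemma 5.5 and (13), uniformly for $\tau_0\in J_1$,
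$$\ell(\Psi)=h(\tau_0)+O\{(\varepsilon_n+\|h\|)^{3/2}\}. \tag{14}$$
Every compactly supported $C^d$ function $\phi$ satisfies
$$\phi(t)=(-1)^d\int I(t\le\xi)\,\partial_1\cdots\partial_d\phi(\xi)\,d\xi. \tag{15}$$
Applying this to $\phi_0/\kappa$ and $\phi_1/\kappa$, and using (7), gives $|\ell(\Psi)|\le C\varepsilon_n$. Take the supremum over $\tau_0\in J_1$ in (14). Since $\|h\|=o_p(1)$, we obtain $\|h\|=O_p(n^{-1/2})$. Then (13) gives $\|r\|_\infty=O_p(n^{-3/8})$.

*The limit distribution.* These rates are polynomial and the bandwidth is $1/\log n$. Hence the smoothed $\hat\beta$ and the estimator of $\kappa$ are consistent, together with all their derivatives, on compact interior sets. By Lemma 5.5, the estimators of $\phi_0/\kappa$ and $\phi_1/\kappa$ are consistent in $C^d$. By (15) and the first bound in (7), replacing them with their limits changes $n^{-1}\sum_i\hat\Xi_i$ by $o_p(n^{-1/2})$.

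Asymptotic equicontinuity of the empirical process gives, uniformly in $\xi$ and $\tau\in J_1$,
$$\mu_n(\xi,\tau,\hat\beta(\tau),\hat\lambda)=\mu_n(\xi,\tau,\beta^*(\tau),\lambda^*)+\mu(\xi,\tau,\hat\beta(\tau),\hat\lambda)+o_p(n^{-1/2}).$$
Using (15) and then (14), we get
$$\frac1n\sum_i\hat\Xi_i=\frac1n\sum_i\Xi_i+\ell(\Psi)+o_p(n^{-1/2})=\frac1n\sum_i\Xi_i+h(\tau_0)+o_p(n^{-1/2}).$$
Therefore
$$\check\beta(\tau_0)-\beta^*(\tau_0)=-\frac1n\sum_i\Xi_i+o_p(n^{-1/2}).$$
The $\Xi_i$ are independent, identically distributed, bounded and centered, so the central limit theorem applies.

Finally, the estimated smooth factors in $\hat\Xi_i$ converge uniformly, and the indicators range over a VC class. Hence $n^{-1}\sum_i|\hat\Xi_i-\Xi_i|^2=o_p(1)$, which gives consistency of the covariance estimator. ∎

## Reference

Arellano M, Bonhomme S. 2017. Quantile selection models with an application to understanding changes in wage inequality. *Econometrica*, 85: 1–28.

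Bartlett J W, Carpenter J R, Tilling K, Vansteelandt S. 2014. Improving upon the efficiency of complete case analysis when covariates are MNAR. *Biostatistics*, 15: 719–730.

Beloshapka V K. 2021. Simple solutions of the Burgers and Hopf equations. *Izvestiya: Mathematics*, 85: 343–350.

Breunig C, Haan P. 2021. Nonparametric regression with selectively missing covariates. *Journal of Econometrics*, 223: 28–52.

D'Haultfœuille X. 2010. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154: 1–15.

Hausman J, Liu H, Luo Y, Palmer C. 2021. Errors in the dependent variable of quantile regression models. *Econometrica*, 89: 849–873.

He X, Zhu L X. 2003. A lack-of-fit test for quantile regression. *Journal of the American Statistical Association*, 98: 1013–1022.

Kim D, Lee Y J. 2025. Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.

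Koenker R, Bassett G. 1978. Regression quantiles. *Econometrica*, 46: 33–50.

Kolchin E R. 1973. *Differential Algebra and Algebraic Groups*. Academic Press, New York.

Kolmogorov A N. 1957. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Doklady Akademii Nauk SSSR*, 114: 953–956.

Liang K Y, Qin J. 2000. Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *Journal of the Royal Statistical Society, Series B*, 62: 773–786.

Little R J, Zhang N. 2011. Subsample ignorable likelihood for regression analysis with missing data. *Journal of the Royal Statistical Society, Series C*, 60: 591–605.

Liu T, Yuan X. 2016. Weighted quantile regression with missing covariates using empirical likelihood. *Statistics*, 50: 89–113.

Miao W, Ding P, Geng Z. 2016. Identifiability of normal and normal mixture models with nonignorable missing data. *Journal of the American Statistical Association*, 111: 1673–1683.

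Ostrowski A. 1920. Über Dirichletsche Reihen und algebraische Differentialgleichungen. *Mathematische Zeitschrift*, 8: 241–298.

Sherwood B, Wang L, Zhou X H. 2013. Weighted quantile regression for analyzing health care cost data with missing covariates. *Statistics in Medicine*, 32: 4967–4979.

Stepanova M A. 2019. Analytic complexity of differential algebraic functions. *Sbornik: Mathematics*, 210: 1774–1787.

van der Vaart A W, Wellner J A. 1996. *Weak Convergence and Empirical Processes*. Springer, New York.

Wang S, Shao J, Kim J K. 2014. An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica*, 24: 1097–1116.

Wei Y, Ma Y, Carroll R J. 2012. Multiple imputation in quantile regression. *Biometrika*, 99: 423–438.

Yang S, Wang L, Ding P. 2019. Causal inference with confounders missing not at random. *Biometrika*, 106: 875–888.

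Yuan X, Dong X. 2017. Weighted empirical likelihood for quantile regression with nonignorable missing covariates. arXiv:1703.01866.

Zhao J, Ma Y. 2022. A versatile estimation procedure without estimating the nonignorable missingness mechanism. *Journal of the American Statistical Association*, 117: 1916–1930.
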